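# Monotonicity Defect Associated with Circular Cones and Semidefinite Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A nondecreasing function $f$ need not induce an order-preserving map $f^{\mathcal L_\theta}$ for the circular cone $\mathcal L_\theta$. We measure the failure by its total amount along increasing chains, called the defect. For $\theta\le45^\circ$ we find the best constant that bounds the defect by the oscillation of $f$. For $\theta>45^\circ$ there is no such constant. For $r\times r$ symmetric matrices, the defect of a nondecreasing $f$ is $O(r)$ on every relatively compact subinterval if and only if $f$ is locally absolutely continuous with $f'$ locally in $L\log L$. If $f$ has a nonconstant singular part, the defect is at least of order $r^{3/2}$, and for some singular functions this order is exact.

**Keywords** Circular cone · Löwner operator · Monotonicity · Bounded variation · Maximal function

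**Mathematics Subject Classification** 26A45 · 26A48 · 42B25 · 47A63

## 1 Introduction

For $n\ge2$ and $\theta\in(0,90^\circ)$, the circular cone with axis $e=(1,0,\dots,0)$ is
$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}.$$
The case $\theta=45^\circ$ is the second-order cone. By [17], each $x\in\mathbb R^n$ factors as $x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}$, where
$$\lambda_1(x)=x_1-\|x_2\|\cot\theta,\qquad \lambda_2(x)=x_1+\|x_2\|\tan\theta,$$
$$u_x^{(1)}=(\sin^2\theta,\,-\sin\theta\cos\theta\,\bar x_2),\qquad u_x^{(2)}=(\cos^2\theta,\,\sin\theta\cos\theta\,\bar x_2).$$
Here $\bar x_2=x_2/\|x_2\|$, or any unit vector if $x_2=0$. A real function $f$ on an open interval $J$ induces the map
$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}$$
on the set $S_J$ of points whose spectral values lie in $J$.

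Zhou and Chen [18] compared two kinds of monotonicity for this map. For locally Lipschitz $f$, it is a monotone operator exactly when $f$ is nondecreasing; see [9] for symmetric cones. Preserving the order of $\mathcal L_\theta$ is a stronger requirement. Every nondecreasing $f$ meets it when $n=2$ and $\theta=45^\circ$ [18, Theorem 3.5], and Examples 3.1–3.3 of [18] show that neither restriction can be dropped. We ask how much of that theorem survives for other angles, dimensions and ranks.

Let $K$ be a closed convex pointed cone with interior point $e$ and order $\preceq$. For a map $F$ defined on a set $S$, put
$$\delta(z):=\min\{s\ge0\mid z+se\in K\},\qquad \Delta(F):=\sup\sum_{k=1}^m\delta\big(F(x^k)-F(x^{k-1})\big),\tag{1}$$
where the supremum is over all finite chains $x^0\preceq\dots\preceq x^m$ in $S$. We call $\Delta(F)$ the *defect* of $F$. It vanishes exactly when $F$ preserves the order. We write $D_\theta(f,J)$ for the defect of $f^{\mathcal L_\theta}$ on $S_J$. We write $\Delta_r(f,J)$ for the defect of $X\mapsto f(X)$ on real symmetric $r\times r$ matrices with spectrum in $J$, with the semidefinite order and $e=I$. The usual identification of the three-dimensional second-order cone with $2\times2$ semidefinite matrices gives $\Delta_2=D_{45^\circ}$ for $n=3$.

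Functions of defect zero are well understood for matrices [7, 11] and for second-order cones [4, 13]. Bounded variation for matrix functions goes back to Dobsch [5], and Vasudeva [16] described the functions that are locally differences of matrix monotone functions of a given order. Those functions have high regularity when the order is large. We instead allow differences of arbitrary order-preserving maps. Related quantitative results concern one semidefinite perturbation in the presence of a spectral gap [14], and the loss of order preservation by a scalar function attached to a cone [12]. We know of no earlier determination of (1) as a function of the angle, or of the two thresholds in the rank described next.

Section 2 shows that, for $\theta\le45^\circ$ and bounded nondecreasing $f$,
$$D_\theta(f,J)\le C(n,\theta)\operatorname{osc}f,\qquad C(n,\theta):=\begin{cases}\cos2\theta,&n=2,\\ \cos2\theta+\cos^2\theta\,\arccos(-\tan^2\theta),&n\ge3,\end{cases}\tag{2}$$
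where $\operatorname{osc}f=\sup f-\inf f$ and $\arccos$ is in radians. When $J=\mathbb R$, equality holds for every such $f$. No bound of this form holds for $\theta>45^\circ$.

Section 3 contains our main lower bounds, for a fixed nondecreasing $f$ and growing $r$. We give a variational formula for $\lim\Delta_r/r$ and show that local finiteness of this limit is equivalent to a local $L\log L$ condition. We then prove that a singular part of mass $\sigma$ forces
$$\Delta_r(f,J)\ge\sigma\,\big(\sqrt1+\sqrt2+\dots+\sqrt{r-1}\big),$$
and that the order $r^{3/2}$ of this bound cannot be improved.

We use the following notation. The divided difference of $f$ is $f[s,t]$, with $f[s,s]=f'(s)$. The symbol $J'\Subset J$ means that $J'$ is an open interval whose closure is a compact subset of $J$. Moreover,

(a) a map is *isotone* if it preserves the order;

(b) a chain *collects* the sum that appears in (1);

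(c) $f^{\mathcal L_\theta}$ is *locally decomposable* if it is a difference of two isotone maps on $S_{J'}$ for each $J'\Subset J$;

(d) a bounded nondecreasing $g:J\to\mathbb R$ is a *corrector of $f$ in size $r$* if $X\mapsto f(X)+(\operatorname{tr}g(X))I$ is isotone on the symmetric $r\times r$ matrices with spectrum in $J$. It is a *corrector* if this holds for all $r$.

## 2 Monotonicity Defect of $f^{\mathcal L_\theta}$

In this section $K=\mathcal L_\theta$, so that $\delta(z)=\max\{0,\|z_2\|\cot\theta-z_1\}$. This function is sublinear. We begin with three lemmas, the first of which is Jordan's classical construction.

**Lemma 2.1** *Let $0\le C<\infty$. Then $\Delta(F)\le C$ if and only if there is an isotone $\psi:S\to[0,C]$ such that $F+\psi e$ is isotone.*

*Proof* The two isotonicity conditions together say that $\delta(F(y)-F(x))\le\psi(y)-\psi(x)$ whenever $x\preceq y$. Summing along a chain gives $\Delta(F)\le C$. Conversely, let $\psi(x)$ be the supremum of the amounts collected by chains that end at $x$. Appending $y$ to such chains gives the inequality. □

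The next lemma limits how far $\bar x_2$ can turn along a chain. It is a form of the familiar fact that light travels only a bounded angle in de Sitter space.

**Lemma 2.2** *For $x$ with $-\|x_2\|<x_1\tan\theta\le\|x_2\|$, put $\rho(x):=\arccos(x_1\tan\theta/\|x_2\|)\in[0,\pi)$. Let $x\preceq y$ be two such points. If $n=2$, then $\bar x_2=\bar y_2$. If $n\ge3$, then*
$$\|\bar x_2-\bar y_2\|\le\rho(x)-\rho(y).$$

*Proof* The unit vectors $w$ with $\langle w,x_2\rangle\ge x_1\tan\theta$ form the closed spherical cap $B(x)$ with center $\bar x_2$ and radius $\rho(x)$. Since $\|y_2-x_2\|\le(y_1-x_1)\tan\theta$, we have $B(y)\subseteq B(x)$. For $n=2$, each cap consists of its center alone.

For $n\ge3$, let $\varphi$ be the angle between the centers. A great circle through both centers contains a point of $B(y)$ at distance $\min\{\pi,\varphi+\rho(y)\}$ from $\bar x_2$. This distance is at most $\rho(x)<\pi$. Hence $\|\bar x_2-\bar y_2\|\le\varphi\le\rho(x)-\rho(y)$. □

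For wide cones, a chain can move $\lambda_2$ up and down repeatedly. Fix the unit vector $\bar x_2$, and write $z(p,q):=pu^{(1)}+qu^{(2)}$ with the corresponding spectral vectors. Then $z(p,p)=pe$, and $f^{\mathcal L_\theta}(z(p,q))=z(f(p),f(q))$ for $p\le q$ in $J$.

**Lemma 2.3** *Let $\theta>45^\circ$, $\beta:=-\cos2\theta>0$ and $\kappa:=2\cos^2\theta/\beta$. Given $a<b\le s<t\le c$ in $J$, put $h:=\kappa(t-s)$ and $N:=\lfloor(b-a)/h\rfloor$. Then*
$$ae\preceq z(a,s)\preceq z(a,t)\preceq z(a+h,s)\preceq z(a+h,t)\preceq\dots\preceq z(a+Nh,s)\preceq ce.\tag{3}$$
*If $f$ is nondecreasing, this chain collects at least*
$$\beta\big[N\kappa(f(t)-f(s))-(f(b)-f(a))\big].\tag{4}$$

*Proof* For all real $p,q$, direct substitution gives
$$\delta(z(p,q))=\max\{0,\,-p,\,-\beta(p+\kappa q)\}.$$
Thus $z(h,s-t)\in\mathcal L_\theta$, and $z(p,q)\in\mathcal L_\theta$ for $p,q\ge0$. This proves (3). The step from $z(p,t)$ to $z(p+h,s)$ collects at least $\beta[\kappa(f(t)-f(s))-(f(p+h)-f(p))]$. Adding the $N$ steps of this type gives (4). □

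We can now determine the best constant.

**Theorem 2.1** *Let $\theta\le45^\circ$. Then (2) holds for every bounded nondecreasing $f:J\to\mathbb R$. The constant is best possible on every $J$. If $J=\mathbb R$, equality holds for every such $f$.*

*Proof* Let $\chi$ be the indicator function of $(0,\infty)$. We first show that $D_\theta(\chi,\mathbb R)=C(n,\theta)$.

For $h\in\mathcal L_\theta$ we have $\lambda_1(x+h)\ge\lambda_1(x)$ and
$$\lambda_2(x+h)-\lambda_2(x)\ge h_1(1-\tan^2\theta)\ge0.$$
Hence a chain can visit the regions
$$R_0=\{\lambda_2\le0\},\qquad R_1=\{\lambda_1\le0<\lambda_2\},\qquad R_2=\{\lambda_1>0\}$$
only in this order. On them $\chi^{\mathcal L_\theta}$ equals $0$, $u_x^{(2)}$ and $e$, respectively. Since $u_x^{(2)}$ and $e$ belong to $\mathcal L_\theta$, only steps that start in $R_1$ contribute.

There is at most one step from $R_1$ to $R_2$, and it contributes $\delta(u_x^{(1)})=\cos2\theta$. A step from $x$ to $y$ within $R_1$ contributes $\cos^2\theta\,\|\bar y_2-\bar x_2\|$. On $R_1$ we have $0\le\rho<\alpha:=\arccos(-\tan^2\theta)$. By Lemma 2.2, these steps contribute nothing if $n=2$, and at most $\alpha\cos^2\theta$ in total if $n\ge3$.

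For the reverse inequality with $n=2$, use the chain $(0,1)\preceq Te$ with $T$ large. For $n\ge3$, consider
$$x(\rho):=(\cot\theta\cot\rho,\ \cot\rho,\ 1,\ 0,\dots,0),\qquad 0<\rho<\alpha.$$
These points increase as $\rho$ decreases. They satisfy $\lambda_1<0<\lambda_2$ and $\bar x_2=(\cos\rho,\sin\rho,0,\dots,0)$. Take a fine decreasing sequence of parameters in $(0,\alpha)$, and finish at $Te$ with $T$ large. The amounts collected approach $\alpha\cos^2\theta+\cos2\theta$.

Now let $f$ be nondecreasing, and let $t_0<\dots<t_N$ be the spectral values that occur in a given chain. On these values,
$$f=f(t_0)+\sum_{j=1}^N\big(f(t_j)-f(t_{j-1})\big)\,\chi(\cdot-t_{j-1}).$$
The map $f^{\mathcal L_\theta}$ is linear in $f$ and $\delta$ is sublinear, so (2) follows.

The nearly extremal chains can be shrunk and translated along $e$ into $S_J$. Thus a translate of $\chi$ gives equality on any $J$. Finally, no spectral value in those chains is zero. For bounded nondecreasing $f$ on $\mathbb R$, each of their points therefore satisfies
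$$f^{\mathcal L_\theta}(\tau x)\to(\inf f)\,e+(\operatorname{osc}f)\,\chi^{\mathcal L_\theta}(x)\qquad(\tau\to\infty).$$
This proves the last assertion. □

*Remark 2.1* The constant $C(n,\theta)$ vanishes only for $n=2$ and $\theta=45^\circ$, the case of [18, Theorem 3.5]. Its first term measures the kind of failure found in [18, Example 3.1], and its second term the kind found in [18, Example 3.3]. The remaining example of [18] has $\theta>45^\circ$, where the failure is unbounded.

**Theorem 2.2** *Let $\theta>45^\circ$ and let $f:J\to\mathbb R$ be nondecreasing. Then $D_\theta(f,J)=\infty$ in each of the following cases:*

(a) *$J=\mathbb R$, and $f$ is bounded and nonconstant;*

(b) *$f$ is not locally Lipschitz.*

*Proof* (a) Choose $s<t$ with $f(s)<f(t)$, and let $a\to-\infty$ in (4).

(b) On some $[b,c]\subset J$ the quotients $|f[s,t]|$ are unbounded. Fix $a<b$ in $J$. By bisection, the quotients remain unbounded under the restriction $\kappa(t-s)\le b-a$. Under this restriction,
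$$N\kappa\,|f(t)-f(s)|\ge\tfrac12(b-a)\,|f[s,t]|.\tag{5}$$
Hence (4) is unbounded. □

The same angle separates two different Jordan decomposition theorems.

**Theorem 2.3** *Let $f:J\to\mathbb R$ be arbitrary.*

(a) *For $\theta\le45^\circ$, $f^{\mathcal L_\theta}$ is locally decomposable if and only if $f$ has locally bounded variation.*

(b) *For $\theta>45^\circ$, $f^{\mathcal L_\theta}$ is locally decomposable if and only if $f$ is locally Lipschitz.*

*Proof* "⇒" Given $[a,c]\subset J$, choose $J'\Subset J$ containing it and write $f^{\mathcal L_\theta}=G-H$ with $G,H$ isotone on $S_{J'}$. Along any chain from $ae$ to $ce$ in $S_{J'}$, the first coordinate of $f^{\mathcal L_\theta}$ has total variation at most
$$V:=(G_1+H_1)(ce)-(G_1+H_1)(ae).$$
Chains on the axis show that $f$ has bounded variation on $[a,c]$. If $\theta>45^\circ$, the chain (3) gives $N\cos^2\theta\,|f(t)-f(s)|\le V$. Inequality (5) does not use monotonicity of $f$, so $f$ is Lipschitz on $[b,c]$ for each $b\in(a,c)$.

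"⇐" In case (a), write $f$ on $J'$ as a difference of bounded nondecreasing functions. Theorem 2.1 and Lemma 2.1 decompose each induced map $F$ as $(F+\psi e)-\psi e$.

In case (b), $F=f^{\mathcal L_\theta}$ is Lipschitz on $S_{J'}$ by [3]. Since $\|y-x\|\le(y_1-x_1)/\cos\theta$ for $x\preceq y$, the same decomposition works with $\psi(x)=Lx_1$ and $L$ large. □

*Example 2.1* Let $f=\arctan$, $J=\mathbb R$ and $n\ge3$. By [18, Theorem 3.3], $f^{\mathcal L_\theta}$ is a strictly monotone operator for every $\theta$. Its defect is $\pi C(n,\theta)$ for $\theta\le45^\circ$, which equals $\pi^2/2$ at $45^\circ$. At every larger angle the defect is infinite.

## 3 Monotonicity Defect of Matrix Functions

We now let the rank grow. Throughout this section $f:J\to\mathbb R$ is nondecreasing, $\delta(Z)=\max\{0,-\lambda_{\min}(Z)\}$, and eigenvalues are listed in increasing order.

The amount collected by a step $X\preceq Y$ does not change if we add a common direct summand or apply a common orthogonal conjugation. We may therefore describe chains by their spectra. Whenever the current spectrum contains that of $X$, counted with multiplicity, we may replace this part by the spectrum of $Y$ and collect $\delta(f(Y)-f(X))$. In particular, a single eigenvalue may always be raised.

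The first lemma supplies our lower bounds, and the second our upper bounds.

**Lemma 3.1** *Let $s<s'\le t<t'$ lie in $J$. There are $2\times2$ matrices $X\preceq Y$ with spectra $\{s,t\}$ and $\{s',t'\}$ such that*
$$\delta(f(Y)-f(X))\ge(f(t)-f(s))\sqrt{\frac{(s'-s)(t'-t)}{(t-s)(t'-s')}}-\big(f(s')-f(s)\big)-\big(f(t')-f(t)\big).$$

*Proof* The square root is at most $1$, so we may call it $\sin\gamma$. Let $P,P'$ be the orthogonal projections onto two lines at angle $\gamma$. Put $X=sI+(t-s)P$ and $Y=s'I+(t'-s')P'$. Then $Y-X$ has positive trace, and
$$\det(Y-X)=(s'-s)(t'-t)-(t-s)(t'-s')\sin^2\gamma=0.$$
Thus $X\preceq Y$. Moreover,
$$f(Y)-f(X)=(f(t)-f(s))(P'-P)+(f(s')-f(s))(I-P')+(f(t')-f(t))P'.$$
Evaluate this quadratic form at a unit eigenvector of $P'-P$ for the eigenvalue $-\sin\gamma$. □

**Lemma 3.2** *Suppose that $f$ is smooth. Let $X(\tau)$ be the polygonal path through a chain, with eigenvalues $\lambda_i(\tau)$. Then the chain collects at most*
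$$\int\Big(\sum_{i\ne j}f[\lambda_i,\lambda_j]^2\,\dot\lambda_i\dot\lambda_j\Big)^{1/2}d\tau.\tag{6}$$

*Proof* By Weyl's inequalities, the $\lambda_i$ are Lipschitz and nondecreasing. On each segment, $H=\dot X$ is positive semidefinite, and Rellich's theorem provides an analytic orthonormal eigenbasis [8, Chapter II]. In this basis, suitably ordered, $\dot\lambda_i=H_{ii}$ for all but finitely many $\tau$.

By the Daleckii–Krein formula [2, Theorem V.3.3], the derivative $Z$ of $f(X(\tau))$ has entries $f[\lambda_i,\lambda_j]H_{ij}$. Its diagonal is nonnegative, so $\delta(Z)$ is at most the Frobenius norm of its off-diagonal part. Now use $H_{ij}^2\le H_{ii}H_{jj}$ and integrate, recalling that $\delta$ is sublinear. □

Our first theorem identifies the linear growth rate. Its proof uses the spectral shift function of Lifshits and Krein, which here simply counts the eigenvalues that pass a given level.

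**Theorem 3.1** *The limit of $\Delta_r(f,J)/r$ exists in $[0,\infty]$, and*
$$\lim_{r\to\infty}\frac{\Delta_r(f,J)}r=\min\{\operatorname{osc}g\mid g\text{ is a corrector of }f\},$$
*where the minimum of the empty set is $\infty$.*

*Proof* By Weyl's monotonicity principle, a bounded nondecreasing $g$ is a corrector exactly when
$$\delta(f(Y)-f(X))\le\operatorname{tr}g(Y)-\operatorname{tr}g(X)\qquad\text{for all }X\preceq Y.\tag{7}$$
In that case $\Delta_r\le r\operatorname{osc}g$. It remains to assume that $C:=\liminf\Delta_r/r$ is finite and to find a corrector with values in $[0,C]$.

The nondecreasing functions $J\to[0,C]$ form a compact set under pointwise convergence, and each instance of (7) is a closed condition. So it suffices to satisfy (7) for finitely many pairs $X_k\preceq Y_k$. Let $t_0<\dots<t_N$ be all their eigenvalues, where we may assume $N\ge1$. Write $n_X(t)$ for the number of eigenvalues of $X$ that are at most $t$, and put
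$$\delta_k:=\delta(f(Y_k)-f(X_k)),\qquad \xi_{kj}:=n_{X_k}(t_{j-1})-n_{Y_k}(t_{j-1})\ge0.$$
We need increments $z_j=g(t_j)-g(t_{j-1})\ge0$ such that $\sum_jz_j\le C$ and $\sum_j\xi_{kj}z_j\ge\delta_k$ for all $k$.

Suppose there are none. Strict separation gives weights $y_k\ge0$ with
$$\sum_ky_k\delta_k>CB,\qquad B:=\max_j\sum_ky_k\xi_{kj}.\tag{8}$$
After approximation and scaling, the $y_k$ are integers. Let $X$ and $Y$ be the direct sums containing $y_k$ copies of each $X_k$ and $Y_k$, respectively, and let $m$ be their size. We have $B\ge1$, since $B=0$ would give $X=Y$ and contradict (8).

Because $n_X\le n_Y+B$, each ordered eigenvalue of $t_0I_B\oplus Y$ is at most the corresponding eigenvalue of $X\oplus t_NI_B$. Hence the following round is possible at the level of spectra:
$$t_0I_B\oplus X\ \longrightarrow\ t_0I_B\oplus Y\ \longrightarrow\ X\oplus t_NI_B.$$
Performing the first arrow one block at a time collects $\sum_ky_k\delta_k$. The round restores $X$ and uses up $B$ eigenvalues equal to $t_0$.

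Start from $t_0I_r$, raise $m$ eigenvalues to those of $X$, and perform $\lfloor(r-m)/B\rfloor$ rounds. Letting $r\to\infty$ gives $C\ge\sum_ky_k\delta_k/B$, contrary to (8). □

In particular, the limit is zero only if $f$ is matrix monotone of all orders. Linear growth is thus the least possible for every other function. We now determine when it occurs.

**Theorem 3.2** *The following statements are equivalent.*

(a) *$\Delta_r(f,J')=O(r)$ for every $J'\Subset J$.*

(b) *On every $J'\Subset J$, $f$ has a corrector.*

(c) *On every $J'\Subset J$, $f$ has a corrector in size $2$.*

(d) *$f$ is locally absolutely continuous, and $f'\log^+f'$ is locally integrable.*

*Proof* Theorem 3.1 gives (a) ⇔ (b), and (b) ⇒ (c) is immediate. For a finite measure $\mu$ on $\mathbb R$, let $M\mu(x)$ be the supremum of $\mu(T)/|T|$ over bounded open intervals $T\ni x$.

"(d) ⇒ (b)" Let $w$ be the maximal function of $f'\mathbf 1_{J'}\,dt$. By the Hardy–Littlewood theorem, the maximal function of an $L\log L$ function with bounded support is locally integrable; see [15]. Let $g$ be a primitive of $w$ on $J'$. We have $f[s,t]\le w(s)$ for distinct $s,t\in J'$.

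Convolve $f$ and $g$ with the same nonnegative mollifier. On a slightly smaller interval, the resulting functions satisfy
$$0\le f_\varepsilon[s,t]\le\min\{g_\varepsilon'(s),g_\varepsilon'(t)\}.$$
The integrand of (6) for $f_\varepsilon$ is therefore at most $\sum_ig_\varepsilon'(\lambda_i)\dot\lambda_i$. This gives (7) for $f_\varepsilon$ and $g_\varepsilon$, and we let $\varepsilon\to0$.

"(c) ⇒ (d)" Fix $[a,b]\subset J$. Choose $\eta>0$ and $J'\Subset J$ containing $[a-\eta,b+\eta]$. Let $g$ be a corrector in size $2$ on $J'$, and put $w:=(f+g)'\in L^1(J')$. Combine (7) with Lemma 3.1 for $s'=s+h$ and $t'=t+h$. Dividing by $h$ and letting $h\downarrow0$ gives
$$f[s,t]\le w(s)+w(t)\tag{9}$$
whenever $f+g$ is differentiable at $s<t$. This is Hajłasz's pointwise inequality [6]. Its link with $L\log L$ comes from the work of Koskela and Saksman [10] and Stein [15]. We give a direct argument for the implication needed here.

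Let $\mu$ be the restriction to $[a,b]$ of the Stieltjes measure of $f$, which we may assume to be nonzero. For $y\ge y_0:=\mu(\mathbb R)/\eta$, the open set $U_y:=\{M\mu>y\}$ lies in $J'$. Let $Q=(p,q)$ be one of its components. Since $p,q\notin U_y$, for $s,t\in Q$ we have
$$\mu((p,s])\le y(s-p),\qquad\mu([t,q))\le y(q-t),\qquad\mu(Q)\le y|Q|.$$
Every open interval $T$ that meets $Q$ and has $\mu(T)>y|T|$ is contained in $Q$. Also, every finite family of intervals has a subfamily with the same union and overlap at most two. Covering compact subsets by such intervals, at the levels $y$ and $32y$, yields
$$\mu(Q)\ge\tfrac12y|Q|,\qquad |Q\cap U_{32y}|\le\frac{2\mu(Q)}{32y}\le\frac{|Q|}{16}.$$

If $s$ lies in the first eighth of $Q$ and $t$ in the last, then $f(t)-f(s)\ge\mu((s,t))\ge y|Q|/4$. By (9), $w\ge y/8$ almost everywhere on at least one of these two eighths. Consequently,
$$\int_{Q\setminus U_{32y}}w\ge\frac y8\cdot\frac{|Q|}{16}\ge\frac{\mu(Q)}{128}.$$
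Sum over the components and over $y=32^ky_0$, $k\ge0$. The domains of integration are disjoint, so $\sum_k\mu(U_{32^ky_0})<\infty$. This means that $\int\log^+M\mu\,d\mu<\infty$.

By the differentiation theorem for measures, $M\mu=\infty$ almost everywhere with respect to the singular part of $\mu$. Hence that part vanishes. Since $M\mu\ge f'$ almost everywhere on $[a,b]$, statement (d) follows. □

When absolute continuity fails, the growth exceeds the linear rate by a fixed power. Write $f=f_a+f_s$, where $f_a$ is a primitive of $f'$. The *singular part* $f_s$, which includes the jumps, is nondecreasing and satisfies $f_s'=0$ almost everywhere.

**Theorem 3.3** *For every $r\ge2$,*
$$\Delta_r(f,J)\ge c_r\operatorname{osc}f_s,\qquad c_r:=\sum_{m=1}^{r-1}\sqrt m\ \ge\ \tfrac23(r-1)^{3/2}.$$

*Proof* For $Q=[a,b]\subset J$, write $f\langle Q\rangle:=f(b)-f(a)$. Let $d_r(Q)$ be the supremum of the amounts collected by chains from $aI_r$ to $bI_r$. Concatenation shows that $d_r$ is superadditive over nonoverlapping subintervals.

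Since $f$ has countably many discontinuities, some coset of $\mathbb Q$ avoids all of them. Call $Q$ *admissible* if its endpoints lie in this coset. It suffices to prove
$$d_r(Q)\ge c_rf_s\langle Q\rangle\qquad\text{for all admissible }Q.\tag{10}$$
This is trivial for $r=1$, with $c_1=0$. Assume it for $r=m$.

Fix $\varepsilon>0$ and split an admissible $Q=[a,b]$ into $N$ cells $Q_k=[t_k,t_{k+1}]$, $0\le k<N$, of equal length $h$. The cells are admissible. Call $Q_k$ *heavy* if $f_s\langle Q_k\rangle>\varepsilon h$, and *light* otherwise. The increments of $f_s$ over the light cells sum to at most $\varepsilon|Q|$. A point at which $f_s'=0$ lies only in light cells once $N$ is large. By bounded convergence, the number of heavy cells is $o(N)$.

Take $N=Ll$ with $L\ge3$ fixed, and put $\eta:=lh=|Q|/L$. Start with $m+1$ eigenvalues at $a$. At stage $k$, a group of $m$ of them crosses $Q_k$. The remaining eigenvalue lags behind: it crosses $Q_{k-l}$ at stage $k\ge l$, and is raised to $b$ at the very end. The stages are of three kinds.

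*Case 1* The cell $Q_k$ is heavy. By induction, the group can cross it while collecting at least $c_mf_s\langle Q_k\rangle-\varepsilon/N$. The lagging eigenvalue moves separately.

*Case 2* We have $k\ge l$, and both $Q_k$ and $Q_{k-l}$ are light. Divide $Q_{k-l}$ into $m$ equal parts and apply Lemma 3.1 $m$ times. Each time, the lagging eigenvalue crosses one part while one member of the group crosses $Q_k$. In each application,
$$s'-s=h/m,\qquad t'-t=h,\qquad \max\{t-s,\ t'-s'\}\le(l+1)h.$$
The stage therefore collects at least
$$\frac{\sqrt m}{l+1}\big(f(t_k)-f(t_{k-l+1})\big)-f\langle Q_{k-l}\rangle-mf\langle Q_k\rangle.\tag{11}$$

*Case 3* At any other stage, the eigenvalues are raised separately.

Case 1 yields in total at least $c_m(f_s\langle Q\rangle-\varepsilon|Q|)-\varepsilon$. The terms subtracted in (11) involve only light cells, so they sum to at most $(m+1)(f_a\langle Q\rangle+\varepsilon|Q|)$.

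Now sum the first term of (11) over all $k$ with $l\le k<N$. Each cell contained in $[a+\eta,b-\eta]$ is counted $l-1$ times, so this sum is at least
$$\sqrt m\,\frac{l-1}{l+1}\big(f(b-\eta)-f(a+\eta)\big).$$
Only $o(N)$ of these indices fall outside Case 2, and each contributes at most $\sqrt m\,Lf\langle Q\rangle/N$. Their removal costs $o(1)$ as $l\to\infty$.

Let $l\to\infty$, then $\varepsilon\to0$, and then $L\to\infty$. Since $f$ is continuous at $a$ and $b$, and $f\langle Q\rangle\ge f_s\langle Q\rangle$, we obtain
$$d_{m+1}(Q)\ge c_{m+1}f_s\langle Q\rangle-(m+1)f_a\langle Q\rangle\tag{12}$$
for every admissible $Q$.

To remove the last term, apply (12) to each heavy cell and add:
$$d_{m+1}(Q)\ge c_{m+1}\big(f_s\langle Q\rangle-\varepsilon|Q|\big)-(m+1)\sum_{Q_k\text{ heavy}}f_a\langle Q_k\rangle.$$
The total length of the heavy cells tends to zero as $N\to\infty$. By absolute continuity of $f_a$, so does the last sum. Letting $\varepsilon\to0$ proves (10) for $r=m+1$. □

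To see that the exponent is correct, we prove a matching upper bound for a class that contains singular functions.

**Theorem 3.4** *Suppose that $f$ is bounded and continuous, and that for some $A>0$,*
$$f(t)-f(s)\le A\Big[f\Big(\frac{s+2t}3\Big)-f\Big(\frac{2s+t}3\Big)\Big]\qquad\text{for all }s<t\text{ in }J.\tag{13}$$
*Then $\Delta_r(f,J)\le4A\,r^{3/2}\operatorname{osc}f$ for all $r$.*

*Proof* Fix a chain and put $B:=A\operatorname{osc}f$. Mollification preserves (13) and does not increase the oscillation, so we may assume that $f$ is smooth. After adding the same small generic matrix to all members of the chain, we may also assume that they have simple spectra. On each segment of the polygonal path the discriminant is then a nonzero polynomial. Thus eigenvalues coincide at only finitely many times.

Write $f_{ij}:=f[\lambda_i,\lambda_j]$. We claim that
$$\int f_{ij}\,(\dot\lambda_i+\dot\lambda_j)\,d\tau\le B\qquad(i<j).\tag{14}$$
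For $s\in J$, put $p=s-\lambda_i(\tau)$ and $q=\lambda_j(\tau)-s$. Let $T_s$ be the set of times at which $p,q>0$ and $\frac12\le q/p\le2$. At these times $s$ lies in the middle third of $[\lambda_i,\lambda_j]$. Since $p$ is nonincreasing and $q$ is nondecreasing, $T_s$ is an interval. On it,
$$\frac{\dot\lambda_i+\dot\lambda_j}{p+q}\le\frac23\Big(\frac{\dot\lambda_i}p+\frac{\dot\lambda_j}q\Big)=\frac23\,\frac d{d\tau}\log\frac qp.$$
By (13) and Tonelli's theorem, the left side of (14) is at most
$$A\int f'(s)\int_{T_s}\frac{\dot\lambda_i+\dot\lambda_j}{p+q}\,d\tau\,ds\le\Big(\frac23\log4\Big)B\le B.$$

For a set $E$ of $m$ consecutive indices, let $\Gamma(E)$ be the integral (6) with $i,j$ restricted to $E$. We show by induction that $\Gamma(E)\le4Bm^{3/2}$. This is trivial for $m\le1$.

Choose a median $k$ of $E$, and let $E_-$ and $E_+$ consist of the indices below and above $k$. Each has at most $m/2$ elements. Let $\mathcal P$ be the set of pairs $i<j$ in $E$ with $i\le k\le j$. Put $w_i:=f_{ik}$ for $i\ne k$, and $w_k:=0$. For $i<k<j$, the quotient $f_{ij}$ is a convex combination of $f_{ik}$ and $f_{kj}$. Hence $f_{ij}\le w_i+w_j$ on all of $\mathcal P$, and
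$$\sum_{\mathcal P}f_{ij}^2\,\dot\lambda_i\dot\lambda_j\le\Big(\sum_{i\in E}w_i\dot\lambda_i\Big)\Big(\sum_{\mathcal P}f_{ij}(\dot\lambda_i+\dot\lambda_j)\Big).$$
By (14), the integrals of the two factors are at most $mB$ and $m^2B/2$. The Cauchy–Schwarz inequality now gives
$$\Gamma(E)\le\Gamma(E_-)+\Gamma(E_+)+Bm^{3/2}\le(2\sqrt2+1)Bm^{3/2}\le4Bm^{3/2}.$$
Take $E=\{1,\dots,r\}$ and apply Lemma 3.2. □

The following examples illustrate the two thresholds.

*Example 3.1* Beurling and Ahlfors [1] constructed, for every $M>1$, an increasing homeomorphism $f$ of $\mathbb R$ with $f'=0$ almost everywhere and
$$M^{-1}\le\frac{f(t+h)-f(t)}{f(t)-f(t-h)}\le M\qquad(t\in\mathbb R,\ h>0).$$
Such a function satisfies (13) with $A=1+2M$. Take $M=2$ and $J=(0,1)$, and normalize so that $\operatorname{osc}f=1$ on $J$. Theorems 3.3 and 3.4 give
$$\tfrac23(r-1)^{3/2}\le\Delta_r(f,J)\le20\,r^{3/2}\qquad\text{for all }r.$$
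Thus the condition $\Delta_r(f,J)=o(r^{3/2})$ forces a nondecreasing $f$ to be locally absolutely continuous, and $o$ cannot be replaced by $O$.

*Example 3.2* Let $J=(-\frac12,\frac12)$ and $f(t)=\operatorname{sign}(t)/\log(1/|t|)$, with $f(0)=0$. This function is increasing and absolutely continuous. Its derivative $1/(|t|\log^2|t|)$ is not in $L\log L$ near $0$. By Theorems 3.1 and 3.2, $\Delta_r(f,J)/r\to\infty$.

In size $2$, Theorem 2.1 and Lemma 2.1 provide a bounded isotone scalar function $\psi$ for which $f(X)+\psi(X)I$ is isotone. Theorem 3.2 shows that $\psi$ cannot have the form $\operatorname{tr}g(X)$ with $g$ nondecreasing.

## 4 Conclusions

The equivalence of the two monotonicity notions in [18, Theorem 3.5] is the case $C(n,\theta)=0$ of a sharp inequality, valid in all dimensions for $\theta\le45^\circ$. The inequality has no extension to $\theta>45^\circ$, because the larger spectral value can then oscillate along an increasing chain.

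For matrices, the growth of the defect in the rank reflects the regularity of a nondecreasing function. Locally, at most linear growth is equivalent to absolute continuity with derivative in $L\log L$. This can already be tested on the three-dimensional second-order cone, through the existence of a corrector in size $2$. Growth slower than $r^{3/2}$ excludes a singular part, and this exponent is optimal.

Two questions remain. We have not shown that the constant $c_r$ in Theorem 3.3 is the best one, only that its order is. We also have no formula for the growth of $\Delta_r(f,J)$ for a general absolutely continuous $f$ whose derivative lies outside $L\log L$.
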